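# Approximation thresholds for the stability radius of the multicriteria spanning tree problem of finding extreme solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the complexity of calculating the stability radius of the set of extreme solutions (minimizers of individual criteria) in the spanning tree problem with $n$ edges and a fixed number $m$ of rational linear criteria. Ties and parallel edges are allowed. In the Chebyshev norm, polynomial time suffices to calculate the radius exactly for $m\le 3$ and to estimate it within the factor $2-2/m$ for $m\ge4$. The algorithm uses the disjoint paths theorem of Robertson and Seymour. Conversely, it is NP-hard to achieve any factor below $3/2$ for $m\ge4$, or the factor $2-320/m$ for $m\ge320$. Thus, unless $P=NP$, the best factor equals $3/2$ for four criteria and is $2-\Theta(1/m)$ in general. For Hölder's norm $l_p$ with $p<\infty$ and $m\ge4$, the factor $2n^{1/p}$ is achievable, while $n^{1/p-\varepsilon}$ is NP-hard.

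**Keywords:** sensitivity analysis; extreme solutions; stability radius; spanning trees; disjoint paths; approximation threshold

## 1. Introduction

The stability radius of a discrete optimization problem is the level of data error below which no new optimal solution can arise. Formulae and bounds for it are known for many problems and optimality principles (see, e.g., Emelichev and Podkopaev, 2010; Gordeev, 2015). As a rule, they involve the whole feasible set, so they do not tell us whether the radius can be found in reasonable time.

Emelichev and Nikulin (2018) studied this radius for the set of extreme solutions of a multicriteria integer linear program, that is, for the solutions minimizing at least one criterion. They obtained bounds in Hölder's norms, and a formula for Boolean problems in the Chebyshev norm. They left open whether polynomial procedures exist for several criteria when the scalar problem is polynomially solvable. Their first example of such a scalar problem is the minimum spanning tree problem, which is the subject of this paper.

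For one criterion, Chakravarti and Wagelmans (1998) calculated the Chebyshev stability radius of a given solution of any polynomially solvable Boolean problem. Scalar problems on matroids, and spanning trees in particular, were treated by Gordeev (1987, 1999). Friedlander (2026) gave a smoothed analysis of the radius of a unique optimum. For several criteria, Kuzmin (2015) proved intractability for the maximum cut problem, whose scalar version is already NP-hard.

Two other lines of research are close to ours. In partial inverse optimization, one looks for a smallest change of costs after which some minimum spanning tree agrees with a prescribed partial solution. Polynomial and hard variants are known (Lai and Orlin, 2003; Cai et al., 2008; Li, Zhang and Du, 2018), and our hard instances are of this type. In the theory of group-labeled matroids, one looks for a basis that avoids forbidden values of linear functions and is close to a given basis (Hörsch et al., 2024; Garamvölgyi et al., 2024; Liu, Oki and Xu, 2026). One of our tools is a proximity statement of this kind. Proximity alone does not determine the radius, since the tree sought must also become optimal under a small perturbation.

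For every fixed number $m$ of criteria, we decide whether the Chebyshev radius of the spanning tree problem can be calculated in polynomial time. The answer is positive for $m\le3$ and, unless $P=NP$, negative for $m\ge4$. Our main result describes the accuracy that remains possible: the best polynomial-time factor lies between $2-320/m$ and $2-2/m$, and it equals $3/2$ for $m=4$. The upper bound rests on the graph minors algorithm of Robertson and Seymour (1995). Conversely, any estimate within a factor smaller than 2 solves the disjoint paths problem. For finite $p$ and $m\ge4$, we show that no polynomial algorithm can improve the exponent in the factor $n^{1/p}$ of Emelichev and Nikulin (2018), again unless $P=NP$. The negative results use criteria with many minimizers, as the definition of the extreme set permits.

## 2. Problem formulation and basic definitions

Let $G$ be a connected loopless graph with vertex set $V$ and edge set $N_n=\{1,\dots,n\}$. Parallel edges are allowed. Let $X$, $|X|>1$, be the set of spanning trees, identified with their incidence vectors. A tree is *$c$-optimal* if it minimizes $cT=\sum_{e\in T}c_e$ over $X$. For a matrix $C\in\mathbf R^{m\times n}$ with rows $C_i$, the set of *extreme solutions* is
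$$E^m(C)=\{T\in X:\ T\text{ is $C_i$-optimal for some } i\in N_m\}.$$
The problem is *non-trivial* if $E^m(C)\ne X$. For $p,q\in[1,\infty]$ put $\|C\|_{pq}=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$. The *stability radius* of a non-trivial problem is
$$\rho^m(p,q)=\inf\{\|C'\|_{pq}:\ E^m(C+C')\not\subseteq E^m(C)\}.$$

In algorithmic statements, $m,p,q$ are fixed, and the input consists of $G$ and a rational matrix $C$. An algorithm *estimates the radius within the factor* $\alpha$ if, for every non-trivial problem, it returns a number $\psi$ with $\rho^m(p,q)\le\psi\le\alpha\rho^m(p,q)$.

The components of an edge set $S$ are those of the graph $(V,S)$. The rank $r(S)$ is the size of a maximal forest in $S$. A tree $T$ *fills* $S$ if $|T\cap S|=r(S)$. We call $(e,f)$ an *exchange pair* of $T$ if $f\notin T$ and $e$ lies on the path of $T$ between the ends of $f$. We use two standard facts.

(A) A tree is $c$-optimal if and only if $c_e\le c_f$ for all its exchange pairs. Equivalently, it fills $\{e:c_e\le\tau\}$ for every $\tau$.

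(B) Given a linear order of the edges, the greedy (Kruskal) tree is the unique tree in which $e$ precedes $f$ for every exchange pair $(e,f)$. It fills every initial segment of the order. Transposing two consecutive edges $e,f$ either leaves this tree unchanged or replaces $e$ by $f$.

Denote
$$\lambda(c,T)=\max\{c_e-c_f:\ (e,f)\text{ is an exchange pair of }T\},$$
$$\delta_p(c,T)=\min\{\|c'\|_p:\ T\text{ is $(c+c')$-optimal}\}.$$

**Lemma 1** *For a non-trivial problem,*
$$\rho^m(p,q)=\min_{i\in N_m}\ \min_{T\notin E^m(C)}\delta_p(C_i,T),\qquad \rho^m(\infty,q)=\frac12\min_{i\in N_m}\ \min_{T\notin E^m(C)}\lambda(C_i,T). \tag{1}$$

**Proof** If $T\in E^m(C+C')$, then $\|C'\|_{pq}\ge\|C'_i\|_p\ge\delta_p(C_i,T)$ for some $i$. Perturbing a single row gives the opposite inequality in the first formula.

Let $T$ be not $c$-optimal, and put $\lambda=\lambda(c,T)$. By (A), $\delta_\infty(c,T)\ge\lambda/2$. Equality is attained by subtracting $\lambda/2$ on $T$ and adding $\lambda/2$ elsewhere. □

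The equality $\delta_\infty=\lambda/2$ is known from inverse optimization (Sokkalingam, Ahuja and Orlin, 1999). Comparing norms in (1), we get
$$\rho^m(\infty,q)\le\rho^m(p,q)\le n^{1/p}\rho^m(\infty,q). \tag{2}$$
The second inequality is the Boolean upper bound of Emelichev and Nikulin (2018).

We also need the following result.

**Disjoint paths theorem** (Robertson and Seymour, 1995) *For every fixed $k$, one can decide in time $O(|V|^3)$ whether $k$ given pairs of vertices of an undirected graph can be joined by pairwise vertex-disjoint paths.*

The paths themselves can then be found by deleting edges one at a time.

## 3. Polynomially computable bounds on the stability radius

Set $\alpha_m=1$ for $m\le3$ and $\alpha_m=2-2/m$ for $m\ge4$.

**Theorem 1** *For every fixed $m$, there is a polynomial algorithm that decides whether the $m$-criteria spanning tree problem is non-trivial and, if so, estimates $\rho^m(\infty,q)$ within the factor $\alpha_m$.*

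The proof replaces costs by integer levels. Lemmas 2–5 solve the rounded problem, and Lemma 6 controls the loss caused by rounding.

Let every edge $e$ have a *level* $b_e\in\mathbf Z$, and put $B_j=\{e:b_e\le j\}$. A subtree $F$ of $G$, not necessarily spanning, is *banded* if, for every $j$, any two vertices of $F$ connected in $B_j$ are connected in $F\cap B_{j+1}$. A spanning tree is banded exactly when
$$b_e\le b_f+1\quad\text{for all its exchange pairs }(e,f). \tag{3}$$
Subtrees of a banded tree are banded. There is also a converse.

**Lemma 2** *Every banded subtree $F$ can be extended to a banded spanning tree in polynomial time.*

**Proof** Let $T$ minimize $bT$ among the spanning trees containing $F$. Take $f\notin T$, put $j=b_f$, and consider the cycle of $T+f$. By minimality, its edges outside $F$ belong to $B_j$. Its edges in $F$, if any, form a single path, because $F$ is connected. The rest of the cycle connects the ends of this path in $B_j$. Hence the path lies in $B_{j+1}$, and (3) holds. □

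The next lemma is an analogue for forests of the cube covering theorem of Alon and Füredi (1993). It is a proximity statement of the type studied by Garamvölgyi et al. (2024), and we include a direct proof.

**Lemma 3** *Let a real polynomial $g$ of degree at most $m$ vanish at the incidence vectors of all maximal forests of a graph except $Y^0$, and let $g(Y^0)\neq0$. Then $|Y^1\setminus Y^0|\le m$ for every maximal forest $Y^1$.*

**Proof** Contract $Y^0\cap Y^1$ and delete the edges outside $Y^0\cup Y^1$. The two forests are now disjoint and have the same size $k$, which we may assume positive. The cycle matroid is represented by a real matrix $P=[I\mid R]$, whose two blocks correspond to $Y^0$ and $Y^1$. Here $R$ is nonsingular.

Put $Q=[I\mid-(R^{-1})^T]$. By the Cauchy–Binet formula,
$$\Delta(y)=\det\big(P\,\mathrm{diag}(\exp y_e)\,Q^T\big)=\sum_Y w_Y\exp\Big(\sum_{e\in Y}y_e\Big),$$
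where $Y$ runs over the maximal forests and $w_{Y^0}=1$. Since $PQ^T=0$, all derivatives of $\Delta$ of order less than $k$ vanish at $y=0$. On the other hand, applying the operator $g(\partial/\partial y)$ at $y=0$ gives $\sum_Yw_Yg(Y)=g(Y^0)\ne0$. Therefore $k\le m$. □

Define the *deficiencies* of a spanning tree by $d_j(T)=r(B_j)-|T\cap B_j|$.

**Lemma 4** *If a banded non-extreme spanning tree exists, then there is one with $\sum_jd_j(T)\le2m$.*

**Proof** Choose a banded non-extreme tree $T$ with the smallest sum of deficiencies. We show that the sum over even $j$ is at most $m$. The odd case is identical.

For even $j$, contract $T\cap B_j$, and let $H_j$ consist of the non-tree edges of level $j$ and the tree edges of level $j+1$. Since $T$ is banded, the latter form a maximal forest $Y_j^0$ of $H_j$. For the same reason, the contraction turns all remaining edges of $B_{j-1}$ into loops. Hence the edges of level $j$ in $H_j$ have rank $d_j(T)$, and $H_j$ has a maximal forest with $d_j(T)$ edges outside $Y_j^0$.

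Let $H$ be the disjoint union of the graphs $H_j$ that have edges, and put $Y^0=\bigcup Y_j^0$. For a maximal forest $Y=\bigcup Y_j$ of $H$, set $T(Y)=(T\setminus Y^0)\cup Y$.

By induction on even $j$, the set $T(Y)\cap B_{j+1}$ is a forest with the same components as $T\cap B_{j+1}$. Indeed, adding the edges of $T$ of level $j$ to $T(Y)\cap B_{j-1}$ gives a forest with the components of $T\cap B_j$. Adding $Y_j$ then gives a forest with the components of $T\cap B_{j+1}$. The argument also shows that vertices connected in $T\cap B_j$ remain connected in $T(Y)\cap B_j$.

Thus $T(Y)$ is a banded spanning tree. Its sum of deficiencies is smaller than that of $T$ by $|Y\setminus Y^0|$. By the choice of $T$, the tree $T(Y)$ is extreme whenever $Y\ne Y^0$. Lemma 3, applied to
$$g(Y)=\prod_{i\in N_m}\Big(C_iT(Y)-\min_{T'\in X}C_iT'\Big),$$
yields $\sum_{j\text{ even}}d_j(T)\le m$. □

**Lemma 5** *For fixed $m$ and given levels, one can find a banded non-extreme spanning tree, or establish that none exists, in polynomial time.*

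**Proof** Each candidate tree can be checked in polynomial time. It is therefore enough to generate polynomially many candidates, one of which is suitable whenever a suitable tree exists. Let $T$ be the tree from Lemma 4. Below, to *guess* an object means to try all its possible values.

*Step 1: bounding the number of levels.* Put $J=\{j:d_j(T)>0\}$. If no edge has level $j$, then $B_j=B_{j-1}$, and $d_j(T)=0$ because $T$ is banded. So $J$ consists of at most $2m$ of the occurring levels. Guess $J$.

For consecutive elements $j'<j''$ of $\mathbf Z\setminus J$, form a *piece* from the edges of $B_{j''}\setminus B_{j'}$ by contracting $B_{j'}$. Subtract $j'$ from the levels in this piece. Discard loops and isolated vertices, choose one vertex in each component of each piece, and identify all the chosen vertices. We obtain a connected graph $G'$ with levels in $\{1,\dots,2m+1\}$.

The spanning trees of $G'$ are the unions of maximal forests of the pieces. These are exactly the spanning trees $T'$ of $G$ that fill all $B_j$, $j\notin J$. For such a tree and $j'\le j\le j''$, connectivity in $B_j$ and in $T'\cap B_j$ can be read in the corresponding piece. Consequently, $T'$ is banded in $G'$ if and only if it is banded in $G$, and its sum of deficiencies is the same in both graphs.

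Discard every criterion whose minimum in $G'$ exceeds its minimum in $G$. For each remaining criterion $i$, the tree $T$ has an exchange pair $(e_i,f_i)$ in $G'$ with $c_{ie_i}>c_{if_i}$. Guess these pairs. It now suffices to find a banded spanning tree of $G'$ for which all $(e_i,f_i)$ are exchange pairs. From here on, levels and the sets $B_j$ refer to $G'$.

*Step 2: contracting cells.* Let $W$ contain the ends of all $e_i,f_i$. For every $j$, let it also contain one vertex from each component of $T\cap B_j$ that is not a component of $B_j$. There are at most $2d_j(T)$ such components, so $|W|\le8m$. If $W$ is empty, add an arbitrary vertex. Guess $W$.

The *depth* of a vertex is the least $j\ge0$ for which it is connected to $W$ in $B_j$. The *cell* of a vertex of depth $j\ge1$ is its component in $B_{j-1}$. Each vertex of $W$ is a cell by itself. The cells partition the vertex set, and depth is constant on each cell. The definitions and the choice of $W$ give three properties:

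(a) an edge leaving a cell of depth $j$ has level at least $j$;

(b) a cell of depth $j\ge1$ is connected in $T\cap B_{j-1}$, since it contains no vertex of $W$;

(c) a vertex of depth $j$ is connected to $W$ in $T\cap B_j$.

Contract every cell to a vertex of the same depth, deleting its inner edges, and call the result $\bar G$. By (b), $T$ becomes a spanning tree $\bar T$ of $\bar G$. It satisfies (3) and has the exchange pairs $(e_i,f_i)$.

Conversely, take any banded spanning tree of $\bar G$ with these exchange pairs, and add a $b$-optimal spanning tree of each cell. The resulting tree of $G'$ keeps the pairs. To check (3), take one of its exchange pairs $(e,f)$. The inequality is clear if $f$ is an inner edge, or if neither edge is inner. Otherwise, the cycle closed by $f$ leaves the cell of $e$ through an edge $e'$. Then $b_e<b_{e'}\le b_f+1$ by (a) and (b). Hence it suffices to work in $\bar G$.

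*Step 3: finding disjoint paths.* Let $F$ be the smallest subtree of $\bar T$ containing $W$. Call an edge of $\bar G$ *flat* if the depths of both its ends equal its level.

By (a), a non-flat edge of $F$ of level $j$ has an end of depth less than $j$. By (c), this end is connected to $W$ in $F\cap B_{j-1}$. Contract $F\cap B_{j-1}$ in $F$ and mark the images of $W$. All leaves of the resulting tree are marked, so the degrees of the marked vertices sum to at most $2|W|$. Thus $F$ has at most $2|W|$ non-flat edges of each level, and $O(m^2)$ in total.

Call a vertex of $F$ a *node* if it belongs to $W$, has degree at least 3 in $F$, or is an end of a non-flat edge of $F$. There are $O(m^2)$ nodes. The tree $F$ consists of its non-flat edges and of $O(m^2)$ paths of flat edges, which join nodes and have no inner nodes. Guess the nodes, the non-flat edges of $F$, and the pairs of ends of these paths.

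In the graph of all flat edges, find paths joining the guessed pairs, with interiors that are pairwise disjoint and contain no nodes. This is an instance of the disjoint paths problem with $O(m^2)$ pairs: replace each node by one copy for every pair in which it occurs. For the correct guess, a solution exists. Together with the guessed edges, the paths found form a tree $F'$ that has the same shape on the nodes as $F$.

Along a path of flat edges, all depths and levels are equal, so they are determined by its ends. Therefore, for every $j$, two nodes are connected in $F'\cap B_j$ if and only if they are connected in $F\cap B_j$.

We claim that $F'$ is banded. Let distinct vertices $u,v$ of $F'$ be connected in $B_j$. By (a), their depths are at most $j$. So they are connected in $F'\cap B_j$ to some nodes $u',v'$. These nodes are connected in $B_j$, hence in $F\cap B_{j+1}$, and hence in $F'\cap B_{j+1}$. This proves the claim.

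Each $e_i$ is a non-flat edge of $F$, so it lies on the path of $F'$ between the ends of $f_i$. Lemma 2 now extends $F'$ to the required spanning tree of $\bar G$. The total number of guesses is $n^{O(m^2)}$. □

**Lemma 6** *Let $c$ be a row of $C$, let $T\notin E^m(C)$, and put $\lambda=\lambda(c,T)$. There exist a tree $T'\notin E^m(C)$ and at most $\max\{1,m-1\}$ intervals $[w,w+\lambda]$, where each $w$ is an entry of $c$, with the following property. For every exchange pair $(e,f)$ of $T'$ with $c_e>c_f$, one of the intervals contains both $c_e$ and $c_f$.*

**Proof** Assume $c=C_1$. Subtract $\lambda$ from the costs on $T$ and sort the edges, placing the edges of $T$ first in case of ties. By (B), $T$ is the greedy tree of this order. Moreover,
$$c_e-c_f\le\lambda\quad\text{whenever $e$ precedes $f$}. \tag{4}$$

Fix $i\ge2$. By (A), some set $S$ is filled by all $C_i$-optimal trees but not by $T$. We claim that some initial segment $U_i$ satisfies
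$$r(U_i)+r(S)>r(U_i\cup S)+r(U_i\cap S). \tag{5}$$
Otherwise, by submodularity, equality holds for all initial segments. For consecutive segments $U$ and $U+e$ with $e\in S$, this gives
$$r(U+e)-r(U)=r((U\cap S)+e)-r(U\cap S).$$
Summing over $e\in S$, we get $|T\cap S|=r(S)$, a contradiction. By (5), no tree fills both $U_i$ and $S$. So no tree filling $U_i$ is $C_i$-optimal.

The segments $U_2,\dots,U_m$ cut the order into blocks. Sort each block by repeatedly transposing consecutive edges $e,f$ with $c_e>c_f$. Property (4) is preserved. All greedy trees met in this process fill $U_2,\dots,U_m$, and hence are not optimal for $C_2,\dots,C_m$.

If the last tree is not $c$-optimal, take it as $T'$. An exchange pair with $c_e>c_f$ cannot lie within one block, so $e\in U_i$ and $f\notin U_i$ for some $i$. With $w_i=\min\{c_g:g\notin U_i\}$, inequality (4) gives $w_i\le c_f<c_e\le w_i+\lambda$.

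Otherwise, some transposition turns a tree $T'$ that is not $c$-optimal into a $c$-optimal tree $T'-e^0+f^0$, where $0<c_{e^0}-c_{f^0}\le\lambda$. Then $T'$ fills $\{g:c_g\le\tau\}$ for all $\tau\notin[c_{f^0},c_{e^0})$. An exchange pair $(e,f)$ of $T'$ prevents this for every $\tau\in[c_f,c_e)$. Hence the single interval $[c_{f^0},c_{f^0}+\lambda]$ suffices. □

**Proof of Theorem 1** After scaling, we may assume that $C$ is integer. Suppose the problem is non-trivial. Guess a row $c$ attaining the minimum in the second formula of (1), and the number $\lambda=2\rho^m(\infty,q)$. The latter is a positive difference of two entries of $c$. Take $T'$ and the intervals from Lemma 6. We construct levels with two properties:

(i) $b_e\le b_f+1$ whenever $c_e\le c_f$ or $c_e,c_f$ lie in a common interval;

(ii) $b_e\le b_f+1$ implies $c_e-c_f\le\alpha_m\lambda$.

Let $m\le3$. Guess the intervals, of which there are at most two. Group the cost values inside them into classes according to which intervals contain them. Every other value forms a class by itself. Assign levels to the classes in increasing order, with step 1 between consecutive classes in a common interval and step 2 otherwise. Each interval contains at most two classes, so (i) and (ii) hold.

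Let $m\ge4$. Put
$$\mu=\frac{2(m-1)\lambda+1}{2m},\qquad b_e=\Big\lfloor\frac{c_e-\theta}{\mu}\Big\rfloor .$$
Then $0<(m-1)(\lambda-\mu)<\mu$. Property (i) can fail for an interval $[w,w+\lambda]$ only if the grid $\theta+\mu\mathbf Z$ meets $(w,w+\lambda-\mu]$. These exceptional sets have total length less than $\mu$, so (i) holds for some $\theta$. We may increase $\theta$, without changing the levels, until the grid contains an entry of $c$. A common shift of all levels is immaterial, so $\theta$ can be guessed among the entries of $c$.

Further, $b_e\le b_f+1$ implies $c_e-c_f<2\mu$, that is, $m(c_e-c_f)<2(m-1)\lambda+1$. Integrality gives (ii).

In both cases, $T'$ is banded by (i). Lemma 5 therefore finds a banded non-extreme tree $T''$, and $\lambda(c,T'')\le\alpha_m\lambda$ by (ii). Return the least value $\psi$ of $\lambda(c,T'')/2$ over all guesses. By (1),
$$\rho^m(\infty,q)\le\psi\le\alpha_m\rho^m(\infty,q).$$
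If no guess produces a non-extreme tree, the problem is trivial. □

Since $\alpha_m<2$, Theorem 1 and (2) have the following consequence.

**Corollary 1** *For fixed $m$ and $p,q\in[1,\infty]$, the radius $\rho^m(p,q)$ of the spanning tree problem can be estimated within the factor $2n^{1/p}$ in polynomial time.*

## 4. Tightness of the bounds

Both reductions in this section use the following device. Suppose that a graph with a cost vector $c\neq0$ has some *forbidden* and some *required* edge sets. A forbidden set consists of mutually parallel edges. A required set is a path that lies on a cycle and whose inner vertices have degree 2. Either may be a single edge. A spanning tree is *admissible* if it avoids all forbidden sets and contains all required sets.

Let $C_1=c$ and $M=2\|c\|_1$. For each forbidden set add a criterion equal to $-M$ on it, and for each required set add a criterion equal to $M$ on it. All other entries of these criteria are zero.

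A tree contains at most one edge of a forbidden set and omits at most one edge of a required set. Hence the trees optimal for none of the added criteria are exactly the admissible ones. For an admissible tree $T$ and $i\ge2$,
$$\delta_p(C_i,T)\ge M/2=\|c\|_1\ge\delta_p(c,T).$$
So, if admissible trees exist and none of them is $c$-optimal, Lemma 1 gives
$$\rho^m(p,q)=\min_{T\text{ admissible}}\delta_p(c,T),\qquad 2\rho^m(\infty,q)=\min_{T\text{ admissible}}\lambda(c,T). \tag{6}$$
Repeating a criterion does not change the radius, so hardness for $m$ criteria extends to any larger number.

**Theorem 2** *For every fixed $m\ge320$ and $q\in[1,\infty]$, it is NP-hard to estimate the radius $\rho^m(\infty,q)$ of the spanning tree problem within the factor $2-320/m$.*

We start from a discrepancy problem. The idea of amplifying set splitting constraints by adding them is taken from Charikar, Newman and Nikolov (2011).

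**Lemma 7** *For every fixed $K\in\mathbf N$, it is NP-hard to distinguish the following two cases for a matrix $A=[a_{it}]\in\{-1,1\}^{I\times L}$.*

*Yes: some $x\in\{-1,1\}^L$ satisfies $Ax=0$ and $|\sum_{t\le s}a_{it}x_t|\le5$ for all $i,s$.*

*No: for every $x\in\{-1,1\}^L$, some entry of $Ax$ is at least $2K$.*

**Proof** One-in-three satisfiability without negations is NP-complete (Garey and Johnson, 1979, problem LO4). Add one common new variable to all clauses. We get the equivalent problem of choosing signs $y_1,\dots,y_u$ with zero sum on each of the given four-element sets.

Define *basic rows* of length $2u$, each consisting of $u$ pairs. The first has all pairs equal to $(1,-1)$. For each variable, take the first row with the pair of that variable changed to $(-1,1)$. For each four-element set, take the first row with the four corresponding pairs changed to $(1,1)$. Include the negatives of all these rows.

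If $y$ is a solution, then $(y_1,y_1,\dots,y_u,y_u)$ is orthogonal to every basic row, and all partial sums have absolute value at most 5. Conversely, a sign vector orthogonal to all basic rows has equal entries in each pair and gives a solution. Thus, if there is no solution, every sign vector has a positive product with some basic row. This product is even, so it is at least 2.

Let the rows of $A$ be all concatenations of $K$ basic rows. Their number is polynomial. A solution repeated $K$ times gives the Yes case. If there is no solution, choosing a basic row for each of the $K$ parts of $x$ gives the No case. □

**Proof of Theorem 2** Put $K=\lfloor(m-83)/16\rfloor\ge10$ and $\ell=4K+20$. Let $A$ be a matrix from Lemma 7.

*Construction.* The *positions* are the pairs $(z,\sigma)$ with $1\le z\le I\ell$ and $\sigma=\pm1$, together with a special position $*$ whose coordinate is $z=0$. *Block* $i$ consists of the positions with $(i-1)\ell<z\le i\ell$.

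For $t\in N_L$, *ring* $t$ is the following oriented cycle through all positions. It starts at $*$ and visits the coordinates $1,\dots,I\ell$ in increasing order, using $\sigma=a_{it}$ in block $i$. It then returns to $*$ through the other positions in decreasing order. Its length $2I\ell+1$ is odd. Rotating this ring by $x_t=\pm1$ acts in block $i$ as
$$(z,\sigma)\mapsto(z+\sigma a_{it}x_t,\ \sigma), \tag{7}$$
provided that the new coordinate belongs to the same block.

The undirected graph $H$ has a vertex $(u,t)$ for every position $u$ and every *layer* $t=0,\dots,L+1$. Its edges are of three kinds, and the direction in which we list them is called *forward*:

- *ring edges* from $(u,t-1)$ to $(u',t)$, where $t\in N_L$ and $u,u'$ are neighbours on ring $t$;
- *repair edges* from $(u,L)$ to $(u',L+1)$, where the coordinates of $u$ and $u'$ differ by at most 10;
- *seam edges* from $((z,\sigma),L+1)$ to $((z+\ell,\sigma),0)$, where $z\le(I-1)\ell$.

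Since the rings are odd, $H$ is connected.

We choose $k=2\ell+1$ pairs $(s_j,s_j')$, each consisting of a *source* and a *sink*. For each position $(z,\sigma)$ of block 1, the source is $((z,\sigma),0)$ and the sink is $((z+(I-1)\ell,\sigma),L+1)$. The last, special pair is $(*,0)$, $(*,L+1)$. The *height* $h(v)$ of a vertex is the distance from its coordinate to $\ell\mathbf Z$. Put $h_j=h(s_j)$.

To obtain $G$, add a vertex $o$, required edges $e_j=os_j$, and forbidden edges $f_j=s_js_j'$. Set
$$c_{f_j}=h_j,\qquad c_{e_j}=2K+h_j,\qquad c_{vv'}=K+\max\{h(v),h(v')\}\quad\text{for edges $vv'$ of }H. \tag{8}$$
Admissible trees exist. None is $c$-optimal, since $f_j$ is strictly cheaper than every other edge at $s_j$. So (6) applies, with $2k+1=16K+83\le m$ criteria.

*The Yes case.* Place a token on each position in layer 0. Move the tokens from layer $t-1$ to layer $t$ by rotating ring $t$ by $x_t$.

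By (7), a token of initial height greater than 5 stays in its block, remains within distance 5 of its initial coordinate, and is back at its initial position in layer $L$. In every layer, these tokens occupy all positions of height greater than 10. Each remaining token therefore keeps height at most 10. As its coordinate changes by at most 1 per step, it stays near the same multiple of $\ell$. In layer $L$ its height is at most 5. Hence repair edges can return all tokens to their initial positions.

The seam edges join these trajectories into disjoint paths $P_j$ from $s_j$ to $s'_j$. The paths cover $H$, and $|h(v)-h_j|\le10$ on $P_j$. Together with the edges $e_j$, they form an admissible tree $T$.

Every exchange pair involving $f_j$ has cost difference at most $K+10$. Now let a non-tree edge of $H$ join $P_j$ and $P_{j'}$, possibly with $j=j'$, and put $h^*=\max\{h_j,h_{j'}\}$. It costs at least $K+h^*-10$, while the edges of its tree path cost at most $2K+h^*$. Consequently,
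$$2\rho^m(\infty,q)\le K+10. \tag{9}$$

*The No case.* Suppose that an admissible tree $T$ has $\lambda(c,T)<2K$. Deleting $o$ splits $T$ into trees $T_j$ containing $s_j$. The sink $s_j'$ belongs to $T_j$, since otherwise $(e_j,f_j)$ would be an exchange pair with difference $2K$. We thus obtain disjoint paths $P_j$ from $s_j$ to $s'_j$ in $H$. We first show that
$$h_j-K\le h(v)<h_j+K\quad\text{for all vertices $v$ of }P_j. \tag{10}$$
The upper bound follows by comparing the edges of $P_j$ with $f_j$.

For the lower bound, observe that every vertex $v$ of $H$ is joined to a source by a walk with heights at most $h(v)+1$. Indeed, the positions $(2g-1,\sigma)$ and $(2g,\sigma)$ are neighbours on every ring, and so are $*$ and $(1,1)$. Walk backward from $v$, alternating within such a pair on ring edges and keeping the position on repair edges. A seam edge shifts the pair by $\ell$ and preserves its heights. The walk ends at a source.

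If $v$ lies in $T_j$ and $h(v)<h_j-K$, this source differs from $s_j$. Then some edge of the walk leaves $T_j$. It costs at most $h_j$ and forms an exchange pair with $e_j$, whose difference is at least $2K$. This contradiction proves (10). In particular, two heights on one path differ by less than $2K$.

Next we show that the paths cover $H$ and move only forward. Traverse $P_j$, and let $y$ be the coordinate of $s_j$ plus the coordinate increments accumulated on non-seam edges. Then $y$ is congruent to the current coordinate modulo $\ell$, and it changes by at most 10 per step. Its total change is a multiple of $\ell$. If this change were nonzero, the path would contain a vertex of height at most 5 and a vertex of height at least $\ell/2-5=2K+5$. This contradicts (10).

Hence a non-special path makes exactly $I-1$ more forward than backward steps on seam edges. Since it runs from layer 0 to layer $L+1$, the corresponding excess on the other edges is $I(L+1)$. The path therefore has at least $I(L+2)$ vertices, with equality only if all its steps are forward. Similarly, the special path has at least $L+2$ vertices, with the same condition for equality. These lower bounds sum to
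$$(2\ell I+1)(L+2),$$
which is the number of vertices of $H$. So all of them are equalities.

It follows that, between layers $t-1$ and $t$ for $t\in N_L$, the paths define a permutation sending each position to a neighbour on ring $t$. A cycle of such a permutation is either a transposition or the whole ring. As the ring is odd, the permutation is a rotation by some $x_t=\pm1$.

In the No case, some row $i$ has $\sum_ta_{it}x_t\ge2K$. Let $s$ be the first index with $|\sum_{t\le s}a_{it}x_t|=2K$. Consider the path through position $((i-1)\ell+\ell/2,\,1)$ in layer 0. It has height $\ell/2$ there and, by (7), height $\ell/2-2K$ after $s$ more steps. This again contradicts (10). Therefore
$$2\rho^m(\infty,q)\ge2K. \tag{11}$$

Since $K+10>m/16$, the ratio of the bounds (11) and (9) is
$$2-\frac{20}{K+10}>2-\frac{320}{m}.$$
An estimate within the factor $2-320/m$ would thus distinguish the two cases of Lemma 7. □

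The next theorem shows that Theorem 1 is exact for four criteria, and that the exponent in Corollary 1 cannot be decreased for $m\geq4$, unless $P=NP$.

**Theorem 3** *Let $m\ge4$ and $q\in[1,\infty]$ be fixed. For the spanning tree problem, it is NP-hard to estimate $\rho^m(\infty,q)$ within any factor smaller than $3/2$. For fixed $p<\infty$ and $0<\varepsilon\le1/p$, it is NP-hard to estimate $\rho^m(p,q)$ within the factor $n^{1/p-\varepsilon}$.*

**Proof** We adapt the reduction for paths with forbidden pairs (Gabow, Maheshwari and Osterweil, 1976). Take a 3-CNF formula with $u$ clauses. A *conflict* is a pair of occurrences of opposite literals. We may assume that there are $\kappa\ge1$ conflicts.

Create vertices $v_0,\dots,v_u$. For each literal occurrence in clause $i$, join $v_{i-1}$ to $v_i$ by a *blue* path with one inner vertex for every conflict involving that occurrence. Each conflict thus has two vertices. Create further vertices $w_0,\dots,w_\kappa$, and join both vertices of conflict $j$ to $w_{j-1}$ and $w_j$ by *red* edges. Let $H$ be the resulting connected graph, and let $n_0$ be its number of edges.

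A red path from $w_0$ to $w_\kappa$ contains every $w_j$ and one freely chosen vertex of each conflict. Any path disjoint from it is blue. Hence the formula is satisfiable if and only if $H$ has a red path from $w_0$ to $w_\kappa$ and a path from $v_0$ to $v_u$ disjoint from it.

Add forbidden edges $f_1=w_0w_\kappa$ and $f_2=v_0v_u$, and a required edge $e=w_0v_0$. This gives four criteria, and admissible trees exist. If, in an admissible tree, the tree path of $f_1$ is red and that of $f_2$ avoids $e$, then these paths lie on different sides of $e$. The formula is then satisfiable. Conversely, a satisfying assignment gives an admissible tree in which the first path is red and the second is blue.

Let $p=\infty$. Give $f_1$, $f_2$, the red edges, the blue edges and $e$ the costs $0,1,2,3,4$, respectively. No admissible tree is $c$-optimal. By the preceding paragraph and (6), $2\rho^4(\infty,q)\le2$ if the formula is satisfiable, and $2\rho^4(\infty,q)\ge3$ otherwise.

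Let $p<\infty$. Put $D=(4n_0)^d$, where $d>2/\varepsilon$ is a fixed integer. Replace each of $f_1,f_2$ by a forbidden set of $D$ parallel edges. Replace $e$ and every blue edge by a path of $D$ edges, the path replacing $e$ being required. Assign the following costs:

- cost 0 to the red edges and the copies of $f_1$;
- cost 1 to the blue edges and the copies of $f_2$;
- cost 2 to the required edges.

No admissible tree is $c$-optimal, since a required edge can be replaced by a red or blue one.

If the formula is satisfiable, take an admissible tree containing the disjoint red and blue paths. It omits at most $n_0$ red and blue edges. Raising their costs to 2 makes it optimal, so $\rho^4(p,q)\le2n_0$.

If the formula is not satisfiable, then in every admissible tree the path of $f_1$ or of $f_2$ contains $D$ edges whose costs exceed that of the corresponding copies by at least 1. This gives $D$ disjoint exchange pairs. To make the tree optimal, some cost in each pair must change by at least $1/2$. Hence $\rho^4(p,q)\ge D^{1/p}/2$.

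Finally, $D\le n\le4n_0D$, and therefore
$$n^{1/p-\varepsilon}\le4n_0D^{1/p-\varepsilon}<\frac{D^{1/p}}{4n_0}.$$
The right-hand side is the ratio of the two bounds. □

Let $\alpha^*(m)$ be the infimum of the factors within which the radius $\rho^m(\infty,q)$ of the spanning tree problem can be estimated in polynomial time. Theorems 1–3 combine as follows.

**Corollary 2** *If $P\ne NP$, then $\alpha^*(1)=\alpha^*(2)=\alpha^*(3)=1$, $\alpha^*(4)=3/2$, and*
$$\max\Big\{\frac32,\ 2-\frac{320}m\Big\}\le\alpha^*(m)\le2-\frac2m,\qquad m\ge4.$$

The example below shows that any proof of Theorem 1 must also give a polynomial algorithm for a fixed number of disjoint paths.

**Example 1** *Let $H$ be any connected graph with $k\ge2$ pairs $(s_j,s'_j)$ of distinct terminals. Construct $G$ and $c$ as in (8), with $K=1$ and all heights zero. An admissible tree has $\lambda(c,T)=1$ if it joins every $s_j$ to $s_j'$ inside $H$, and $\lambda(c,T)=2$ otherwise. Hence $\rho^{2k+1}(\infty,q)$ equals $1/2$ if the pairs can be joined by disjoint paths, and equals $1$ if they cannot. Any estimate within a factor smaller than 2 decides between these cases.*

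## 5. Conclusion

For spanning trees with a fixed number of criteria, the Chebyshev stability radius of the set of extreme solutions is polynomially computable for up to three criteria and NP-hard from four onward. Unless $P=NP$, the best achievable factor is $3/2$ for four criteria and tends to 2 at the rate $1/m$. For finite $p$ and at least four criteria, the best achievable exponent of $n$ is $1/p$.

Several questions remain. The value of $\alpha^*(m)$ is not determined for $m\ge5$, and we have not classified exact calculation for finite $p$ with two or three criteria. The algorithm of Theorem 1 makes $n^{O(m^2)}$ calls to a disjoint paths procedure, so it is not a practical method. Example 1 shows that disjoint paths cannot be avoided, but it leaves room for an algorithm whose exponent does not depend on $m$.

## References

ALON, N. and FÜREDI, Z. (1993) Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, **14**, 79–83.

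CAI, M.-C., DUIN, C., YANG, X. and ZHANG, J. (2008) The partial inverse minimum spanning tree problem when weight increase is forbidden. *European Journal of Operational Research*, **188**, 348–353.

CHAKRAVARTI, N. and WAGELMANS, A. (1998) Calculation of stability radii for combinatorial optimization problems. *Operations Research Letters*, **23**, 1–7.

CHARIKAR, M., NEWMAN, A. and NIKOLOV, A. (2011) Tight hardness results for minimizing discrepancy. *Proceedings of SODA 2011*, 1607–1614.

EMELICHEV, V. and NIKULIN, Y. (2018) Post-optimal analysis for multicriteria integer linear programming problem of finding extreme solutions. *Control and Cybernetics*, **47** (3).

EMELICHEV, V. and PODKOPAEV, D. (2010) Quantitative stability analysis for vector problems of 0-1 programming. *Discrete Optimization*, **7**, 48–63.

FRIEDLANDER, M. (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

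GABOW, H., MAHESHWARI, S. and OSTERWEIL, L. (1976) On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, **2**, 227–231.

GARAMVÖLGYI, D., MIZUTANI, R., OKI, T., SCHWARCZ, T. and YAMAGUCHI, Y. (2024) Towards the proximity conjecture on group-labeled matroids. arXiv:2411.06771.

GAREY, M. and JOHNSON, D. (1979) *Computers and Intractability*. Freeman, San Francisco.

GORDEEV, E. (1987) Polynomial algorithms for calculating the stability radius for two classes of choice problems. *Doklady Akademii Nauk SSSR*, **297** (5), 1040–1043.

GORDEEV, E. (1999) Stability analysis of the minimum spanning tree problem. *Computational Mathematics and Mathematical Physics*, **39** (5), 738–746.

GORDEEV, E. (2015) Comparison of three approaches to studying stability of solutions to problems of discrete optimization and computational geometry. *Journal of Applied and Industrial Mathematics*, **9** (3), 358–366.

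HÖRSCH, F., IMOLAY, A., MIZUTANI, R., OKI, T. and SCHWARCZ, T. (2024) Problems on group-labeled matroid bases. arXiv:2402.16259.

KUZMIN, K. (2015) A general approach to the calculation of stability radii for the max-cut problem with multiple criteria. *Journal of Applied and Industrial Mathematics*, **9** (4), 527–539.

LAI, T.-C. and ORLIN, J. (2003) *The Complexity of Preprocessing*. Research report, MIT Sloan School of Management.

LI, X., ZHANG, Z. and DU, D.-Z. (2018) Partial inverse maximum spanning tree in which weight can only be decreased under $l_p$-norm. *Journal of Global Optimization*, **70**, 677–685.

LIU, S., OKI, T. and XU, C. (2026) Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798.

ROBERTSON, N. and SEYMOUR, P. (1995) Graph minors. XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, **63**, 65–110.

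SOKKALINGAM, P., AHUJA, R. and ORLIN, J. (1999) Solving inverse spanning tree problems through network flow techniques. *Operations Research*, **47**, 291–298.
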